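# What Adaptation Is Worth in Decentralized Control Design with Limited Model Information: A Graph-Closure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much missing model information adaptive controllers can replace when measurements are decentralized. We consider linear plants with independent nondegenerate Gaussian disturbances and a positive definite quadratic ergodic cost. The subcontrollers share a clock, measure at least their own states exactly, and have unconstrained inputs. We prove that adaptation closes the design graph: each designer may be given the models of all upstream subsystems and every model known to their designers, and any strategy using this extra information is matched, on almost every plant, by one that does not use it. The plant may be unstable, the controllers nonlinear, and the information pattern nonclassical. Under nested measurements, adaptive designs are exactly as good as linear time-invariant (possibly infinite-dimensional) designs for the closed graph, so the optimal competitive ratio is the value of a convex program. We also give necessary and sufficient graph conditions for ratio one under local measurements on a connected plant graph, under nested measurements, and under arbitrary measurement graphs on a rooted plant graph. The results are asymptotic and give no convergence rate.

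## 1 Introduction

The subsystems of a power grid or a vehicle platoon are operated by different parties. Each party knows only part of the model and measures only part of the state. It is therefore important to know which models must be exchanged at design time and which can be left to adaptation.

Langbort and Delvenne [1] measured the cost of missing model information by a competitive ratio, which generally exceeds one for static linear controllers [1, 2]. Farokhi and Johansson [3], building on Campi and Kumar [4], concluded that adaptive controllers attain ratio one for every design graph. Their subcontrollers observe all states and past inputs, and they proposed decentralized adaptive control as the next problem.

Later studies of decentralized learning treat particular information patterns. For two dynamically decoupled systems, Asghari, Ouyang and Nayyar [5] prove linear regret when nothing is shared. They obtain square-root regret when only one system is unknown and its state is sent to the other agent. Ye, Chi, Liao and Gupta [6] obtain square-root regret under partially nested information, given a stable plant or a known stabilizing controller. For other patterns, where optimal controllers can be nonlinear [7], they compare with a suboptimal linear controller. These results do not say what a given distribution of model knowledge is worth.

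In this paper, we answer that question for arbitrary plant, control and design graphs, in the Gaussian setting of Section 2. The *closure* of the design graph gives each designer the models of its upstream subsystems and the models known to their designers. No other model can influence its subcontroller. We prove three results.

1. Every strategy for the closed graph is matched, on almost every plant, by an adaptive strategy for the original graph (Theorem 3.5). The two graphs thus have the same optimal competitive ratio, whether or not it equals one.
2. Under nested measurements, adaptive strategies for the original graph and linear time-invariant strategies for the closed graph match each other (Theorem 3.7). The closure is then the entire benefit of adaptation.
3. Under local measurements on a connected plant graph, or any measurements on a rooted one, ratio one is attainable for all costs and plant families exactly when the closure is complete. Under nested measurements, it is attainable exactly when the closure gives each designer its downstream models (Theorem 3.8).

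Sending information through the plant is a classical idea [8, 9], recently studied for LQG teams with known models in [10]. Switching through a dense list of controllers goes back to Mårtensson [11]. Our main difficulty is that the strategy to be matched is only measurable in the model and need not be robust, while the model can only be communicated approximately.

Section 2 formulates the problem, Section 3 presents the construction and the results, Section 4 gives examples, and Section 5 concludes.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $a^+=\max\{a,0\}$. The power of a sequence is
$$\|\xi\|=\limsup_{T\to\infty}\Big(\frac1T\sum_{k<T}|\xi(k)|^2\Big)^{1/2}.$$
Constants $C,c>0$ may change from line to line, and $\mathrm{poly}(s)$ denotes a polynomially bounded quantity. Graphs are directed, on $\{1,\dots,N\}$. A graph is *connected* if it is connected when directions are ignored, and *rooted* if some vertex has a directed path to every other.

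We use the martingale strong law in the following form. If $\varphi(k)$ is predictable for Gaussian white noise $w(k)$, then $\sum_{k<T}\varphi(k)^\top w(k)=o(T)$ almost surely (a.s.) on $\{\|\varphi\|<\infty\}$.

## 2 Problem Formulation

### 2.1 Plant Model

Subsystem $i$ has state $x_i\in\mathbb R^{n_i}$ and input $u_i\in\mathbb R^{m_i}$, with $n_i,m_i\ge1$. The stacked vectors, of dimensions $n$ and $m$, obey
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,$$
where the $w(k)$ are independent $\mathcal N(0,I)$ vectors. The *plant graph* $G_{\mathcal P}$ contains all self-loops. The plant $P=(A,B)$ belongs to the linear space $\bar{\mathcal P}$ in which $A_{ij}$ and $B_{ij}$ vanish unless $j\to i$ in $G_{\mathcal P}$. The model of subsystem $i$ is the $i$th block row $\theta_i$ of $[A\ B]$, and $\theta_D=(\theta_j)_{j\in D}$.

### 2.2 Adaptive Controller

The *control graph* $G_{\mathcal K}$ also contains all self-loops. Subcontroller $i$ measures $y_i=(x_j: j\to i\text{ in }G_{\mathcal K})$. A controller $\mathbf K$ consists of Borel maps
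$$u_i(k)=\mathbf K_i^{(k)}(y_i(0),\dots,y_i(k)).$$
There is no other communication. Measurements are *local* if $G_{\mathcal K}$ has only self-loops. They are *nested* if $G_{\mathcal K}$ is transitive and contains $G_{\mathcal P}$.

Let $\mathrm{an}(i)$ and $\mathrm{de}(i)$ be the ancestors and descendants of $i$ in $G_{\mathcal P}\cup G_{\mathcal K}$, both including $i$. A *component* is a strongly connected component of this union. We say that $j$ *signals to* $i$ if the transfer function from $u_j$ to $y_i$ is nonzero.

**Definition 2.1.** A plant is *regular* if $(A_{\mathcal{SS}},B_{\mathcal{SS}})$ is stabilizable for every component $\mathcal S$, and every $j\in\mathrm{an}(i)\setminus\{i\}$ reaches $i$ through a chain of subcontrollers, each signaling to the next.

Lebesgue almost every plant in $\bar{\mathcal P}$ is regular. Indeed, outside a proper algebraic subset, all permitted blocks $B_{ij}$ are nonzero and all pairs $(A_{\mathcal{SS}},B_{\mathcal{SS}})$ are controllable.

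### 2.3 Control Design Strategy

The *design graph* $G_{\mathcal C}$ is arbitrary. Put $D(i)=\{j:j\to i\text{ in }G_{\mathcal C}\}$. A strategy $\Gamma$ assigns a controller to each plant. It belongs to $\mathcal C$ if each $u_i(k)$ is a Borel function of $\theta_{D(i)}$ and $y_i(0),\dots,y_i(k)$.

**Definition 2.2.** The *closure* of the design graph is given by
$$D^*(i)=\mathrm{an}(i)\cup\bigcup_{j\in \mathrm{an}(i)}D(j).$$
It is *complete* if every $D^*(i)$ equals $\{1,\dots,N\}$. The strategies that use $D^*$ in place of $D$ form the set $\mathcal C^*\supseteq\mathcal C$.

**Lemma 2.1.** *Under any $\Gamma\in\mathcal C^*$, the signals $x_i,y_i,u_i$ are functions of $\theta_{D^*(i)}$ and $(w_j)_{j\in\mathrm{an}(i)}$ only.*

*Proof:* If $j\in\mathrm{an}(i)$, then $\mathrm{an}(j)\subseteq\mathrm{an}(i)$ and $D^*(j)\subseteq D^*(i)$. The equations of the ancestors of $i$ therefore form a closed recursion in these data. ∎

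### 2.4 Performance Metric

Fix commonly known matrices $Q,R>0$, and let $c(k)=x(k)^\top Qx(k)+u(k)^\top Ru(k)$. The cost $J_P(\mathbf K)\in[0,\infty]$ is the smallest constant that a.s. bounds
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}c(k).$$
The benchmark $J^*(P)=\inf_{\mathbf K}J_P(\mathbf K)$ has the same measurements and full model information. At regular plants it is at least $\operatorname{tr}Q$, finite (Lemma 3.1), and Borel in $P$ (Appendix D).

Throughout, $\nu$ is any Borel probability measure carried by the regular plants. The competitive ratios are
$$r^{\rm ave}(\Gamma)=\int\frac{J_P(\Gamma(P))}{J^*(P)}\,d\nu,\qquad r^{\sup}(\Gamma)=\operatorname*{ess\,sup}_{\nu}\frac{J_P(\Gamma(P))}{J^*(P)}.$$
The ratios in [3] correspond to a positive continuous density on a compact set. We say that $\Gamma'$ *matches* $\Gamma$ if $J_P(\Gamma'(P))\le J_P(\Gamma(P))$ for $\nu$-almost every $P$.

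## 3 Main Results

The adaptive strategy is built from three ingredients.

**Periodic laws.** A periodic law of period $p$ for a component $\mathcal S$ makes each $u_i(k)$, $i\in\mathcal S$, a linear function of the states of $\mathcal S$ that $i$ measured at times $p\lfloor k/p\rfloor,\dots,k$. The coefficients depend on $k\bmod p$. The law is *stabilizing* if, in the isolated noise-free component, the map $x_{\mathcal S}(0)\mapsto x_{\mathcal S}(p)$ has spectral radius below one.

For each component, fix a list of the laws with rational coefficients in which each occurs infinitely often. By padding with the zero law, we arrange that the $a$th entry has period and coefficients at most $a$ in absolute value. Subcontroller $i$ holds a counter $a_i$, and its *current law* is its part of entry $a_i$.

**Floods.** At stage $s$, a *ladder* is a sequence of slots of $n$ time steps each, assigned cyclically to the $m$ scalar inputs. A slot has a scale $b$, and the next slot has scale $s^3b$. If the owner of the assigned input is *active*, that input equals $s^2b$ at the first step of the slot. All other inputs are zero.

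A *flood* consists of $Nm$ consecutive slots and starts with a prescribed active set. A subcontroller becomes active for the rest of the flood if $|y_i|>sb$ at one of the $n$ times following the start of a slot.

**Finite laws.** An *$L$-step law* $\gamma$ consists of Borel maps $u_i(k)=\gamma_i^{(k)}(y_i(1),\dots,y_i(k))$, $1\le k\le L$. For a given plant, $\mathbb P^\gamma$ denotes the distribution of the resulting trajectory when $x(1)\sim\mathcal N(0,I)$. Put
$$S_t=\sum_{k=1}^tc(k),\qquad W_i=\sum_{k=1}^L\big(|y_i(k)|^2+|u_i(k)|^2\big).$$

---

**Algorithm 1.** *Parameters:* lengths $L(s)\le s$ tending to infinity, and selection rules that map a rational estimate of $\theta_{D^*(i)}$ to the $i$th part $\gamma_i$ of an $L(s)$-step law and a budget $\beta_i\in[0,L(s)]$.

Stage $s$ occupies $[T_s,T_{s+1})$, where $T_s=2^{2^s}$. Start at a stage from which Steps 1–4 always take fewer than $T_s$ time steps. Until then, $u=0$ and $a_i=1$.

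1. **Test.** Apply the current laws for $8^s$ steps. Subcontroller $i$ *fails* if $|x_i(k)|>2^s$ for some $k\in[T_s,T_s+8^s]$.
2. **Record.** Apply zero input for $s$ steps. Each $i$ records $x_i$ before and after each step.
3. **Broadcast.** Start a ladder at scale $2^{s^2}$.
   - In the first $m$ slots everyone is active. For a slot with starting time $k$ and scale $b$, each $i$ records $x_i(k+1)/(s^2b)$.
   - Each $j$ in turn sends these records, all its Step 2 records so far, and $\theta_{D(j)}$. Numbers are clipped to $[-2^{s^2},2^{s^2}]$ and rounded to multiples of $2^{-s^2}$. Each bit takes one flood, whose initial active set is $\{j\}$ for a one and empty for a zero.
   - Each $i$ decodes its ancestors' messages and forms an estimate $\hat\theta^i(s)$ of $\theta_{D^*(i)}$. For $l\in\mathrm{an}(i)$, the impulse records estimate row $l$ of $B$. Row $l$ of $A$ is estimated by $\big(\sum x_l(k+1)z(k)^\top\big)\big(I+\sum z(k)z(k)^\top\big)^{-1}$, where the sums run over the Step 2 data and $z=(x_j:j\to l\text{ in }G_{\mathcal P})$. The other rows are read from the messages.
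4. **Alarm.** Start a ladder at scale $2^{sT_s}$ and run floods numbered $2,\dots,s+1$. Subcontroller $i$ is initially active only if it failed, and only in flood $a_i+1$. Anyone who ends some flood active sets its counter to the largest number of such a flood.
5. **Control.** Each $i$ selects $(\gamma_i,\beta_i)$ from $\hat\theta^i(s)$. Fill the stage with cycles consisting of a *rest* of $\lceil\sqrt L\rceil$ steps followed by an *episode* of $L=L(s)$ steps. Rests and leftover time use the current laws. In each episode, $i$ runs $\gamma_i$ afresh and keeps an account.
   - The account starts at the sum of $|y_i|^2$ over the preceding $p_i$ steps, where $p_i$ is the period of its current law.
   - Before each proposed input is applied, $|y_i|^2+|u_i|^2$ is added.
   - If the account then exceeds $(\beta_i+1)L$, subcontroller $i$ *stops*: it uses its current law instead until the episode ends.

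---

The algorithm defines a strategy in $\mathcal C$. We begin with its stabilization and estimation properties.

**Lemma 3.1.** *For a regular plant, every list contains a stabilizing law. Suppose that a set $\mathcal U$ contains the ancestors of its members and that each of its components is assigned a stabilizing law. Let $v$ be the applied input minus the output of these laws. There are $p$, $C$ and a rational $\rho\in(0,1)$ such that the signals of $\mathcal U$ satisfy, for $k\ge k_0$,*
$$|x(k)|^2+|u(k)|^2\le C\rho^{k-k_0}\sum_{k_0-p<t\le k_0}|x(t)|^2+C\sum_{t=k_0}^k\rho^{k-t}\big(|w(t)|^2+|v(t)|^2\big).\tag{1}$$

*Proof:* See Appendix A. ∎

**Lemma 3.2.** *For a regular plant and any parameters of Algorithm 1, a.s. the following hold for all large $s$.*

*(a) No test fails, and the current laws are constant and stabilizing.*

*(b) During Steps 2–4, $|v|\le2^{\mathrm{poly}(s)}$.*

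*(c) $|\hat\theta^i(s)-\theta_{D^*(i)}|\le s^{-1/3}$ for every $i$.*

*Proof:* See Appendix B. ∎

The next lemma shows that the budgets make failed episodes harmless, although the subcontrollers stop without coordination.

**Lemma 3.3.** *Let $P$ be regular and $J<\infty$. Let $\mathcal G_s$ be deterministic sets of pairs $(\gamma,\beta)$ with uniformly bounded budgets. Suppose that, for all $\varepsilon>0$ and $h\in\mathbb N$, with $L=L(s)$,*
$$\inf_{(\gamma,\beta)\in\mathcal G_s}\mathbb P^\gamma\{S_L\le(J+\varepsilon)L,\ \ S_L-S_{L-h}\le\varepsilon L,\ \ W_i\le\beta_iL\ \ \forall i\}\to1.\tag{2}$$
*If a.s. the selected pair lies in $\mathcal G_s$ for all large $s$, then Algorithm 1 has cost at most $J$.*

*Proof:* See Appendix C. ∎

We now choose the selection rules.

**Lemma 3.4.** *Let $J:\bar{\mathcal P}\to[0,\infty]$ be Borel, and let $\bar\beta_i\ge0$ be finite Borel functions of $\theta_{D^*(i)}$. Let $\gamma^{P,L}$ be $L$-step laws whose $i$th parts are Borel functions of $\theta_{D^*(i)}$ and the measurements. Suppose that, whenever $J(P)<\infty$,*
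$$Y_L:=(S_L/L-J(P))^++\sum_i(W_i/L-\bar\beta_i)^+\to0$$
*in $\mathbb P^{\gamma^{P,L}}$-probability. Then some $\Gamma\in\mathcal C$ has $J_P(\Gamma(P))\le J(P)$ for $\nu$-almost every $P$.*

*Proof:* The Gaussian noise supplies the continuity that the laws lack. If $L$-step laws $\gamma^t$ converge to $\gamma$ Lebesgue almost everywhere, so do the densities of $(x(1),\dots,x(L))$, which are products of Gaussian transition densities. Scheffé's lemma then gives
$$\mathbb E^{\gamma^t}F\to\mathbb E^\gamma F\tag{3}$$
for every bounded continuous function $F$ of the states and inputs.

Let $\nu_0$ be the restriction of $\nu$ to $\{J<\infty\}$. For an $L$-step law and $r<L$, put
$$e_r(P,\gamma)=\mathbb E^\gamma\min\{1,\ Y_L+(S_L-S_{L-r})/L\}.$$

*Item 1: Choosing the length.* Fix $r$. Truncate $\gamma^{P,\Lambda}$ to each of the $\lfloor\sqrt\Lambda\rfloor$ largest lengths $L\le\Lambda$. As $\Lambda\to\infty$, we have $Y_L\to0$ in probability, uniformly over these lengths. The average of $(S_L-S_{L-r})/L$ over them is at most $CrS_\Lambda/\Lambda^{3/2}$, which also tends to zero in probability. By bounded convergence, there are a length $L_r>r$, independent of $P$, and truncated laws $\tilde\gamma^{P,r}$ with
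$$\int e_r(P,\tilde\gamma^{P,r})\,d\nu_0<2^{-r}.$$

*Item 2: Allowing estimation errors.* Regard the $i$th part of $\tilde\gamma^{P,r}$ as a function of the parameter and the measurements. By Lusin's theorem, it is the limit of compactly supported continuous functions $\gamma_i^t$, almost everywhere for the product of the marginal of $\nu$ and Lebesgue measure. Approximate $\bar\beta_i$ by $\beta_i^t$ in the same way. Choose $\delta_t>0$ so that a parameter change of size at most $\delta_t$ changes these functions by at most $1/t$.

By Fubini's theorem, for $\nu$-almost every $P$, any choice of estimates within $\delta_t$ produces laws converging almost everywhere to $\tilde\gamma^{P,r}$. Different subcontrollers may use different estimates. By (3) and bounded convergence, some $t=t(r)$ satisfies
$$\int\sup\Big[e_r(P,\gamma^t)+\min\Big\{1,\sum_i|\beta_i^t-\bar\beta_i|\Big\}\Big]d\nu_0<2^{-r},$$
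where the supremum is over rational estimates within $\delta_t$. These integrands are summable in $r$ almost everywhere, so they tend to zero almost everywhere.

*Item 3: Scheduling.* Let $r(s)\to\infty$ so slowly that $L_{r(s)}\le s$ and $s^{-1/3}\le\delta_{t(r(s))}$ for large $s$. At stage $s$, use length $L_{r(s)}$, the functions $\gamma_i^{t(r(s))}$, and budgets $\beta_i^{t(r(s))}+2$ clipped to $[0,L]$. In the finitely many earlier stages use $L=1$ and zero laws and budgets.

Let $\mathcal G_s$ consist of the pairs produced by rational estimates within $s^{-1/3}$. For $\nu_0$-almost every $P$, their budgets eventually lie in $[\bar\beta_i+1,\bar\beta_i+3]$, and Markov's inequality gives (2). Lemmas 3.2(c) and 3.3 finish the proof. ∎

We can now prove the main result.

**Theorem 3.5.** *For all graphs as in Section 2, all $Q,R>0$ and every $\nu$, each $\Gamma\in\mathcal C^*$ is matched by some $\Gamma'\in\mathcal C$.*

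*Proof:* Put $J(P)=J_P(\Gamma(P))$. Let $\bar\beta_i$ be the smallest a.s. bound on $\|(y_i,u_i)\|^2$ if that bound is finite, and zero otherwise. These functions are Borel because the trajectories are jointly Borel in the plant and the noise. By Lemma 2.1, $\bar\beta_i$ depends only on $\theta_{D^*(i)}$. The bound is finite whenever $J(P)$ is.

Let $\gamma^{P,L}$ consist of steps $1,\dots,L$ of $\Gamma(P)$. Under $\Gamma(P)$, the input $u(0)$ is deterministic, so the distribution of $x(1)$ is equivalent to $\mathcal N(0,I)$. The a.s. bounds therefore persist when $x(1)\sim\mathcal N(0,I)$. Thus $Y_L\to0$, and Lemma 3.4 applies. ∎

**Corollary 3.6.** *For either competitive ratio, $\inf_{\mathcal C}r=\inf_{\mathcal C^*}r$. If the closure is complete, some $\Gamma\in\mathcal C$ has $r^{\rm ave}(\Gamma)=r^{\sup}(\Gamma)=1$.*

*Proof:* See Appendix D. ∎

A complete control graph makes every closure complete. This recovers the conclusion of [3] for $Q>0$, without observation of the other subcontrollers' inputs.

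We next compare adaptive and linear time-invariant designs under nested measurements, using closed-loop responses as in [12]. A *linear design* $\Phi$ is a sequence of $m\times n$ matrices $\Phi_t^u(P)$, $t\ge1$. Block $(i,j)$ must vanish unless $j\in\mathrm{an}(i)$, and block row $i$ must be a Borel function of $\theta_{D^*(i)}$. The design applies
$$u(k)=\sum_{t=1}^k\Phi_t^uw(k-t).$$
Subcontroller $i$ measures its ancestors' states and knows their models and their rows of $\Phi$. It can thus reconstruct their inputs and disturbances recursively. A linear design is therefore a strategy in $\mathcal C^*$ with linear time-invariant, possibly infinite-dimensional, controllers. Its state response is
$$\Phi_1^x=I,\qquad\Phi^x_{t+1}=A\Phi^x_t+B\Phi^u_t.\tag{4}$$
Define the convex functional $V_P(\Phi)=\sum_{t\ge1}\big(|Q^{1/2}\Phi_t^x|^2+|R^{1/2}\Phi_t^u|^2\big)$.

**Theorem 3.7.** *Under nested measurements, every strategy in $\mathcal C$ is matched by a linear design, and every linear design is matched by a strategy in $\mathcal C$. Moreover,*
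$$\inf_{\mathcal C}r^{\rm ave}=\inf_\Phi\int\frac{V_P(\Phi)}{J^*(P)}\,d\nu,\qquad\inf_{\mathcal C}r^{\sup}=\inf_\Phi\operatorname*{ess\,sup}_\nu\frac{V_P(\Phi)}{J^*(P)}.$$

*Proof:* By Theorem 3.5, the following two items suffice. Write $\Phi_t$ for the stacked responses.

*Item 1: A linear design costs at most $V_P(\Phi)$.* Assume $V_P(\Phi)<\infty$, and let $F_T=(\sum_{k<T}c(k))^{1/2}$. Then $\mathbb EF_T^2\le TV_P(\Phi)$, and $F_T$ is Lipschitz in the noise with constant $C\sum_{t\le T}|\Phi_t|$. The Gaussian Poincaré and Cauchy–Schwarz inequalities give
$$\operatorname{Var}(F_T/\sqrt T)\le \frac CT\Big(\sum_{t\le T}|\Phi_t|\Big)^2\le C\sum_{t\le T}\sqrt{t/T}\,|\Phi_t|^2.$$
This is summable along every geometric sequence of horizons. By Chebyshev's inequality and Borel–Cantelli, $\limsup F_T^2/T\le V_P(\Phi)$ a.s. along such a sequence. Since $F_T$ is nondecreasing, letting the ratio of the sequence tend to one proves the claim.

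*Item 2: For $\Gamma\in\mathcal C^*$, some $\Phi$ has $V_P(\Phi)\le J(P):=J_P(\Gamma(P))$ almost everywhere.* Form the empirical correlations
$$Z_{T,t}=\frac1T\sum_{k=t}^{T-1}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}w(k-t)^\top.$$
If $J(P)<\infty$, the following hold a.s. as $T\to\infty$.

- The $Z_{T,t}$ satisfy (4) up to $o(1)$, by the plant equation and the martingale strong law.
- Block $(i,j)$ of $Z^u_{T,t}$ tends to zero if $j\notin\mathrm{an}(i)$, because $u_i$ has finite power and is independent of the whole sequence $w_j$.
- For every $h$, $\limsup_T\sum_{t\le h}(|Q^{1/2}Z^x_{T,t}|^2+|R^{1/2}Z^u_{T,t}|^2)\le J(P)$. This is Bessel's inequality, since the sample covariance of $(w(k-1),\dots,w(k-h))$ tends to $I$.

We need a limiting procedure that does not depend on the plant. Put $M_t=1+\sup_T|Z_{T,t}|$. The elements $(2^{-t}Z_{T,t}/M_t)_{t\ge1}$ are bounded in $L^2(\nu|_{\{J<\infty\}}\otimes\mathbb P;\ell^2)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar Z_q$ of $(Z_T)_{T\ge q}$, with constant weights, that converge almost everywhere along a subsequence.

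For $j\in\mathrm{an}(i)$, define block $(i,j)$ of $\Phi_t^u(P)$ as the expectation of the limit of that block of $\bar Z^u_{q,t}$. Set it to zero if this limit fails to exist a.s. or is not integrable. Set all other blocks to zero. By Lemma 2.1, $\Phi$ is a linear design.

For almost every $P$ with $J(P)<\infty$, the limits satisfy (4), the sparsity condition and, by convexity, the Bessel bound. In particular they are bounded. Taking expectations and letting $h\to\infty$ gives $V_P(\Phi)\le J(P)$. ∎

Finally, we identify when limited model information costs nothing. Call the three graphs *lossless* if $\inf_{\mathcal C}r^{\sup}=1$ for all $Q,R>0$ and all $\nu$.

**Theorem 3.8.**

*(i) With local measurements and connected $G_{\mathcal P}$, the graphs are lossless if and only if the closure is complete.*

*(ii) With nested measurements, they are lossless if and only if $\mathrm{de}(i)\subseteq D^*(i)$ for every $i$.*

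*(iii) With rooted $G_{\mathcal P}$ and any control graph, they are lossless if and only if the closure is complete.*

*If the respective condition holds, ratio one is attained. If it fails, then $\inf_{\mathcal C}r^{\rm ave}>1$ for some $Q,R>0$ and the uniform distribution on some compact set of positive measure. In (ii) and (iii), this infimum can be made arbitrarily large.*

*Proof:* See Appendix E. ∎

## 4 Example

Consider the $N$-vehicle version of the platoon in [3], with unit noise covariance. The leader's state is its velocity error $v_1$. Follower $i$ has state $(d_i,v_i)$, where $d_i$ is its spacing error:
$$v_i(k+1)=a_iv_i(k)+b_iu_i(k)+w_i^v(k),\qquad d_i(k+1)=d_i(k)+v_{i-1}(k)-v_i(k)+w_i^d(k).$$
Let $\nu$ be uniform over $a_i\in[0,1]$ and $b_i\in[0.5,1.5]$. Under local measurements all these plants are regular.

If each designer knows only its own vehicle, then $D^*(i)=\{1,\dots,i\}$. Adaptation is therefore worth exactly the models of the vehicles ahead. Giving all models to the leader's designer completes the closure and yields ratio one. Giving all models to every follower's designer leaves the closure incomplete.

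Theorem 3.7 also yields exact ratios above one. Take nested measurements on $1\to2$, $Q=R=I$, and
$$x_1(k+1)=w_1(k),\qquad x_2(k+1)=x_1(k)+bu_1(k)+w_2(k).$$
Let $b$ be uniform on $[-\bar b,\bar b]$ and known only to the second designer. We may take $u_2=0$. If $f_t$ is the response of $u_1$ to $w_1$, then
$$V_P=2+(1+bf_1)^2+f_1^2+(1+b^2)\sum_{t\ge2}f_t^2,\qquad J^*(P)=2+\frac1{1+b^2}.$$
Since $f$ cannot depend on $b$, symmetry and convexity make $f=0$ optimal. The best supremum ratio over all adaptive strategies is thus $3(1+\bar b^2)/(3+2\bar b^2)$.

Conditions (i) and (ii) of Theorem 3.8 differ. For the plant graph $1\to2\leftarrow3$, with $D(1)=\{1,2\}$ and $D(3)=\{2,3\}$, the graphs are lossless if subcontroller 2 measures all states and the others measure only their own. With local measurements they are not.

## 5 Conclusion

For the ergodic cost, adaptation replaces the design graph by its closure. Under nested measurements it does nothing more, and the optimal competitive ratio is the value of a convex program. The construction uses a common clock, very large transient inputs and nonconstructive approximations, so it establishes a performance limit and is not intended for implementation. Convergence rates remain open, as does a criterion for losslessness outside the three settings of Theorem 3.8.

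## A Proof of Lemma 3.1

We use the signaling idea of [8, 9] in an isolated noise-free component. Suppose that $j$ signals to $i$. Let $j$ apply one impulse on a suitable input coordinate, with all inputs zero for $n$ steps before and after. Filtering $y_i$ by the characteristic polynomial of $A_{\mathcal{SS}}$ removes the free response. At the first nonzero Markov parameter, the filter output is a known nonzero vector times the amplitude. Thus $i$ recovers the amplitude linearly.

Signaling chains between members of $\mathcal S$ stay in $\mathcal S$. By relaying, all members therefore learn $x_{\mathcal S}(0)$ within some $h$ steps. The state is then $Mx_{\mathcal S}(0)$ for a fixed matrix $M$. With $F$ a centralized stabilizing gain, each member applies its rows of
$$u_{\mathcal S}(h+t)=F(A_{\mathcal{SS}}+B_{\mathcal{SS}}F)^tMx_{\mathcal S}(0).$$
The period map $(A_{\mathcal{SS}}+B_{\mathcal{SS}}F)^{p-h}M$ is stable for large $p$, and remains so after rational approximation of the coefficients.

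Over a common period $p$, the period map of $\mathcal U$ is block triangular with stable diagonal blocks. The periodic closed loop, whose state consists of the last $p$ plant states, is thus exponentially stable. Variation of constants and the Cauchy–Schwarz inequality give (1). ∎

## B Proof of Lemma 3.2

Constants may depend on the plant and the sample path. A.s., $|w(k)|\le C2^{s/2}$ for all $s$ and all $k\le T_{s+1}$.

*Floods.* Let $s$ be large. Suppose that a slot starts with $|x|\le b$ and that $|w|\le b$ throughout it. The free response and the noise contribute at most $Cb<sb$ to each measurement. An impulse with a nonzero transfer function to $y_i$ contributes at least $cs^2b$ at one of the next $n$ times, and so activates $i$. The state stays below $Cs^2b\le s^3b$, so the hypothesis passes to the next slot.

Only ancestors can signal to $i$, and each cycle of $m$ slots advances activity by at least one link of every signaling chain. By regularity, such a ladder is *reliable*: $i$ ends a flood active exactly when one of its ancestors began it active.

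*Alarms are eventually reliable.* Before Step 4 of stage $s$, every input is either at most $2^{sT_{s-1}}$ or comes from a listed law of index at most $s$. In the second case it is at most $Cs^2$ times the largest state so far. Hence, for large $s$,
$$|x|\le(Cs^2)^{2T_s}2^{sT_{s-1}}\le2^{sT_s}$$
up to the start of Step 4. That ladder is therefore reliable, and $|x|\le2^{(s+1)T_s}$ up to its end.

*Nonstabilizing laws are rejected.* Fix a nonstabilizing law of period $p$ for a component $\mathcal S$. Let $a$ be a unit left eigenvector of its period map, with eigenvalue of modulus at least one. Condition on the history before a test and on the noise outside $\mathcal S$. This fixes all upstream signals during the test.

If the law is in force, each full period adds to $x_{\mathcal S}$ an independent Gaussian vector with covariance at least $I$. At the last multiple of $p$ in the test, the real or imaginary part of $a^*x_{\mathcal S}$ thus has variance at least $c8^s$. All members of $\mathcal S$ pass with probability at most $C2^s8^{-s/2}$, which is summable. There are countably many rational laws, so a.s. each nonstabilizing one passes only finitely many tests.

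*Part (a).* We use induction over the components, starting upstream. Suppose that (a) holds for the other ancestors of $\mathcal S$. Eventually, every alarm heard in $\mathcal S$ originates in $\mathcal S$ and is heard by all its members.

Assume that failures in $\mathcal S$ occur infinitely often. After one late failure the counters agree, and each later stage with a failure increases them by one. A fixed stabilizing law is therefore installed at arbitrarily late stages $s$.

From the end of Step 4 of such a stage through the next test, the stopping rule gives $|v|\le Cs$ on $\mathcal S$ and its ancestors. By (1), their states during that test satisfy
$$|x|^2\le C\rho^{T_s^2-2T_s}4^{(s+1)T_s}+C2^s<4^{s+1}.$$
So the test is passed and the law is retained. The same argument applies at every later stage, which is a contradiction.

The counters in $\mathcal S$ are thus eventually constant. Even if they differ, they define a rational periodic law with a common period. This law passes all late tests, so it is stabilizing.

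*Part (b).* After a passed test, the states in Step 2 are at most $C^s\le2^{s^2}$. The ladder of Step 3 is then reliable and has $\mathrm{poly}(s)$ slots. Step 4 applies zero input for $\mathrm{poly}(s)$ steps. This gives (b).

*Part (c).* Eventually, all messages are decoded correctly and nothing is clipped. The impulse records estimate $B$ with error $O(s^{-2})$.

For $A$, we use [13, Theorem 1]. It implies that, for predictable vectors $\varphi$ and standard Gaussian innovations $\omega$, a.s.
$$\Big|\big(I+\textstyle\sum\varphi\varphi^\top\big)^{-1/2}\sum\varphi\omega^\top\Big|^2=O\Big(1+\log\det\big(I+\sum\varphi\varphi^\top\big)\Big).\tag{5}$$
There are $\Theta(s^2)$ data points, each bounded by $C^s$. Write $z(k)=\varphi(k)+\omega(k)$, where $\omega(k)$ is the relevant part of $w(k-1)$. Completing the square and using (5) gives
$$G:=I+\sum zz^\top\ \ge\ \sum\omega\omega^\top-\Big(\sum\omega\varphi^\top\Big)\Big(I+\sum\varphi\varphi^\top\Big)^{-1}\sum\varphi\omega^\top\ \ge\ cs^2I.$$
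The regression error is $(\sum w_lz^\top-A_l)G^{-1}$, where $A_l$ is the permitted part of row $l$. By (5), it is $O(s^{-1/2})$. Rounding adds at most $C^s2^{-s^2}$. ∎

## C Proof of Lemma 3.3

We work after the stage from which Lemma 3.2 holds, and define $v,p,C,\rho$ from the final periodic laws. These are random, but each probability-one statement below holds simultaneously for all rational $\varepsilon,\rho$ and integers $h,M$. Fix $\varepsilon$ and take $h=p$.

Let episode $e$ occupy the deterministic times $k_e+1,\dots,k_e+L_e$. Sums over episodes are over $k_e<T$, and $L_e=O(\log k_e)$. The stopping rule and the bounded budgets give $\sum|v|^2\le CL_e$ in each episode. By Lemma 3.2(b), the energy of $v$ outside episodes is $o(T)$. Hence $\sum_{k<T}|v(k)|^2=O(T)$.

*Item 1: Most episodes start from a moderate state.* Let $Z_e=\sum_{t=k_e-p}^{k_e}(|x(t)|^2+|u(t)|^2)$. We claim that
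$$\sum_eL_eZ_e=O(T).\tag{6}$$
Apply (1) from a fixed initial time. Because of the rests, $v(t)\ne0$ with $t\le k_e$ implies $L_e\le(k_e-t)^2$. The terms in $v$ therefore contribute at most $C\sum_{t<T}|v(t)|^2$.

The noise contributes at most $C\sum_{t<T}\alpha_t|w(t)|^2$, where $\alpha_t$ is the sum of $L_e\rho^{k_e-t}$ over all episodes with $k_e\ge t$. These deterministic weights satisfy $\alpha_t=O(\log t)$ and $\sum_{t<T}\alpha_t=O(T)$. Kolmogorov's strong law proves (6).

*Item 2: Most episodes succeed.* Call an episode *good* if nobody stops and the event in (2) occurs, and *bad* otherwise. Given the history at $k_e$, its first state is $\mathcal N(\mu_e,I)$, with $\mu_e=Ax(k_e)+Bu(k_e)$.

Let $F_e$ be the event that $|\mu_e|\le M$, that every account starts at most at $L_e$, and that the selected pair lies in $\mathcal G_s$. This event is determined at time $k_e$. On $F_e$, if the unstopped run with the same noise satisfies the event in (2), then nobody stops.

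The likelihood ratio of $\mathcal N(\mu_e,I)$ to $\mathcal N(0,I)$ has second moment $e^{|\mu_e|^2}$. By the Cauchy–Schwarz inequality and (2), the conditional probability of a bad episode on $F_e$ is at most $e^{M^2/2}o(1)$. Since the series $\sum L_e^2/k_e^2$ converges, martingale convergence and Kronecker's lemma show that these bad episodes have total length $o(T)$.

For late episodes, $F_e$ holds whenever $CZ_e\le M^2$. By (6), the remaining episodes have total length at most $CT/M^2$. Letting $M\to\infty$ shows that all bad episodes together have length $o(T)$.

*Item 3: The remaining time is cheap.* Good episodes cost at most $(J+\varepsilon)T+o(T)$. The gaps between them have total length $o(T)$, and the energy of $v$ in the gaps is $o(T)$. So is the energy of $w$ on any set of $o(T)$ times, because $\sum_{k<T}|w(k)|^4=O(T)$.

Apply (1) to each gap, with $k_0$ the last time of the preceding good episode. The initial term and $|v(k_0)|^2$ are at most $C\varepsilon L_e$, by the second inequality in (2). The gaps thus cost at most $C\varepsilon T+o(T)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

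## D Proof of Corollary 3.6

The first claim follows from Theorem 3.5. For the second, define
$$\phi_L(P,a)=\inf_\gamma\mathbb E^\gamma\min\{1,(S_L/L-a)^+\},\qquad J(P)=\inf\{a\ge0:\phi_L(P,a)\to0\}.$$
The $L$-step laws are separable for convergence in Gaussian measure. By (3), the first infimum may be restricted to a fixed countable dense set, so $\phi_L$ is Borel. It is also nonincreasing and 1-Lipschitz in $a$. Hence $J$ is Borel, and $\phi_L(P,J(P))\to0$ when $J(P)<\infty$. Truncating any controller, as in Theorem 3.5, shows that $J\le J^*$.

Let $\gamma^{P,L}$ be the first law of the countable set that comes within $1/L$ of $\phi_L(P,J(P))$. Put $\bar\beta_i=J(P)/\lambda_{\min}(\operatorname{diag}(Q,R))$. Where $J=\infty$, take both to be zero. If the closure is complete, Lemma 3.4 applies and gives cost at most $J\le J^*$ almost everywhere.

Taking a complete design graph and a point mass for $\nu$ also shows that $J^*=J$ at every regular plant. Thus $J^*$ is Borel there. ∎

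## E Proof of Theorem 3.8

**Sufficiency.** Corollary 3.6 covers (i) and (iii).

For (ii), the proof of Theorem 3.7, with a point mass and a complete design graph, shows that $J^*(P)$ is the infimum of $V_P$ subject to (4) and the sparsity condition. As in [14], this problem separates over block columns. Column $j$ is a standard linear quadratic problem on $\mathrm{de}(j)$, which is stabilizable by regularity. Its solution is a Borel function of $\theta_{\mathrm{de}(j)}$.

Block row $i$ involves only columns $j\in\mathrm{an}(i)$, and for these $\mathrm{de}(j)\subseteq D^*(j)\subseteq D^*(i)$. The optimal responses thus form a linear design, and Theorem 3.7 applies.

**Necessity.** Let $j\notin D^*(i)$. We construct two nominal plants that differ only in row $j$. Let $\nu$ be uniform on two disjoint closed balls of radius $\eta$ around them, and pair each plant in one ball with its translate in the other. By Lemma 2.1, on every noise path, the signals of $i$ coincide for the two plants of a pair.

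It suffices to show that one plant in each pair has ratio at least $1+\delta$, since then $r^{\rm ave}\ge1+\delta/2$. Below, $x_l$ and $u_l$ denote first coordinates, $e_l$ is the corresponding unit vector, and unspecified nominal entries are zero.

**Cases (ii) and (iii).** In (ii), we can choose $i,j$ with $i\to j$ in $G_{\mathcal K}$. In (iii), we can take $i$ to be a root, since its set $D^*(i)$ is contained in all the others. There is then a simple directed path from $i$ to $j$ in $G_{\mathcal P}$.

Let $g$ be large, $Q=I$ and $a_{ii}=b_{ii}=1$. We define a *fast* and a *slow* plant.

- In (ii), let $u^\top Ru=|u|^2+g^2(u_i+u_j)^2$. The fast plant has $b_{jj}=0$, and $u_i=-u_j=-x_i$ costs $O(1)$. The slow plant has $b_{jj}=g$.
- In (iii), let $R=g^2I$, and give $A$ the entry one on each edge of the path except the last. The last entry is $g$ in the fast plant, where $u_i=-x_i$ costs $O(g^2)$. It is zero in the slow plant.

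In both slow plants, $u_i=-x_i/g$ costs $O(g)$. All these loops are stable, so the bounds persist on the balls for a sufficiently small $\eta\le g^{-2}$. Suppose that both plants of a pair have ratio at most $r$. We claim that a.s.
$$\|x_i\|^2\le Cr,\qquad\|u_i\|^2\le Cr/g,\tag{7}$$
with $C$ independent of $g$.

In (ii), the cost of the fast plant gives the first bound. In the slow plant, the cost bounds $g\|u_i+u_j\|$ and $\|x_j\|$ by $C\sqrt{rg}$. The equation for $x_j$ then bounds $g\|u_j\|$ likewise, which gives the second bound.

In (iii), the cost of the slow plant gives the second bound. In the fast plant $\|x_j\|\le Cg\sqrt r$, so the predecessor of $j$ has power at most $C\sqrt r$. Working backwards along the path gives the first bound.

In either plant, $x_i(k+1)=x_i(k)+d(k)+w_i(k)$ with $\|d\|\le C\sqrt{r/g}$. Squaring and summing gives
$$x_i(T)^2\ge T-2\|x_i\|\,\|d\|\,T-o(T).$$
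Finite power forces $\liminf x_i(T)^2/T=0$, so $2\|x_i\|\,\|d\|\ge1$. By (7), $r\ge c\sqrt g$, which is unbounded.

**Case (i).** Here $i$ and $j$ may be joined only by a path that repeatedly changes direction. We reduce the problem to a static team in the sense of Radner [15], and show that signaling cannot change its solution to leading order.

*Item 1: The plants.* Relabel a simple undirected path from $i$ to $j$ as $1,\dots,q$, and keep one directed plant edge between consecutive vertices. Choose integer heights $h(l)$, with minimum zero, that increase by one along each kept edge. Follow kept edges from $q$ until reaching a vertex $t$ with no outgoing kept edge; possibly $t=q$.

Let $A_0$ have entry $\alpha=1/8$ on each kept edge and at $(t,t)$. Put
$$X=I+\tfrac12(e_qe_t^\top+e_te_q^\top),\qquad Q=X-A_0^\top XA_0,\qquad R=I+\tfrac14\sum_{l<q}(e_le_{l+1}^\top+e_{l+1}e_l^\top).$$
The operator norm of $A_0$ is at most $3/8$ and $I/2\le X\le2I$, so $Q>0$. Also $R\ge I/2$. The nominal plants are $(A_0,\pm\varepsilon e_qe_q^\top)$, and $\eta=\varepsilon^4$.

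*Item 2: The static team.* Let $\mathbb P_0$ be the distribution of the uncontrolled process $x(k+1)=A_0x(k)+w(k)$. Put $\tilde x_t(k)=x_t(k)-\alpha x_t(k-1)$, and $\tilde x_l=x_l$ for $l\ne t$. Define $z_l(\tau)=\tilde x_l(\tau+h(l))$. Under $\mathbb P_0$,
$$z_l(\tau)=\alpha\sum_{l'\to l}z_{l'}(\tau)+w_l(\tau+h(l)-1),$$
where the sum is over kept edges. The vectors $z(\tau)$ are therefore independent. For $\tau\ge1$ they have a common covariance $\Sigma>0$, with $\Sigma_{l,l+1}>0$ and $\Sigma_{qt}>0$. At time $k$, subcontroller $l$ has observed $z_l(k-s)$ exactly for $s\ge h(l)$.

Expand $\xi(k):=e_q^\top XA_0x(k)=\sum_{s\ge0}c_s^\top z(k-s)$. For $s>\max h$, we have $c_s=X_{qt}\alpha^{1+s-h(t)}e_t$. For each $s$, let $f_s$ be supported on $\{l:h(l)\le s\}$ and solve
$$\sum_{l'}R_{ll'}\Sigma_{ll'}f_{s,l'}=-\mathbf 1_{\{l=q\}}(\Sigma c_s)_q\qquad\text{whenever }h(l)\le s.\tag{8}$$
The matrix is positive definite by the Schur product theorem, and $f_s$ decays geometrically in $s$.

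At $s_0=1+\max h$, the system is tridiagonal with nonzero off-diagonal entries, and its right side is nonzero exactly in the last row. Thus $f_{s_0,1}\ne0$, since otherwise the equations would successively force $f_{s_0}=0$.

Fix $\sigma\ge s_0$, and define the following causal functions of the state path:
$$u_l^\circ(k)=\sum_{s\le\sigma}f_{s,l}z_l(k-s),\qquad\xi^\circ(k)=\sum_{s\le\sigma}c_s^\top z(k-s),\qquad\zeta=Ru^\circ+e_q\xi^\circ.$$
All other coordinates of $u^\circ$ are zero. By (8), under $\mathbb P_0$ and for $k>\sigma$, the centered Gaussian variable $\zeta_l(k)$ is jointly independent of $y_l(0),\dots,y_l(k)$ and $x(0),\dots,x(k-\sigma-1)$.

*Item 3: Expanding the cost.* For a plant in either ball, write $x(k+1)=A_0x(k)+d(k)+w(k)$. The zero controller gives $J^*\le\operatorname{tr}X+O(\varepsilon^4)$. We may therefore assume that the controller under study has cost $J\le\operatorname{tr}X+\varepsilon^2$, as otherwise $J-J^*\ge\varepsilon^2/2$. Then $\|x\|$ and $\|u\|$ are bounded, and $\|d\|\le\varepsilon\|u\|+C\varepsilon^4$.

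Stability of $A_0$ gives $\limsup|x(T)|^2/T\le C\|d\|^2$. Telescoping $x^\top Xx$ thus yields
$$\frac1T\sum_{k<T}c(k)=\operatorname{tr}X+\frac1T\sum_{k<T}\big(u^\top Ru\pm2\varepsilon u_q\xi\big)+O(\|d\|^2+\varepsilon^4)+o(1).\tag{9}$$
It follows that $\|u\|\le C\varepsilon$ and $\|d\|\le C\varepsilon^2$. Here and below $C$ is independent of $\sigma$, while $C_\sigma$ may depend on it.

*Item 4: Signaling is negligible.* Fix $l$, $\lambda\in\mathbb R$, and a residue class modulo $\sigma+1$. With sums over $\sigma<k<T$ in that class, put
$$M_T=\exp\Big(\lambda\sum u_l(k)\zeta_l(k)-\tfrac12\lambda^2\operatorname{Var}_0(\zeta_l)\sum u_l(k)^2\Big).$$
By Item 2 and successive conditioning, $\mathbb E_0M_T=1$.

The likelihood ratio $\Lambda_T$ of the actual state path to $\mathbb P_0$ satisfies
$$\log\Lambda_T=\sum_{k<T}\big(d^\top w+\tfrac12|d|^2\big)\le C\varepsilon^4T+o(T).$$
Since $\mathbb E[M_T/\Lambda_T]=1$, Markov's inequality and Borel–Cantelli give $M_T\le T^2\Lambda_T$ eventually. Taking $\lambda=\pm\varepsilon$ and summing over the classes and $l$, we obtain
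$$\limsup_T\Big|\frac1T\sum_{k<T}u^\top\zeta\Big|\le C_\sigma\varepsilon^3.\tag{10}$$

*Item 5: Comparing the two signs.* We have $\|\xi-\xi^\circ\|\le C\alpha^\sigma$ and
$$u^\top Ru\pm2\varepsilon u_q\xi^\circ=(u\mp\varepsilon u^\circ)^\top R(u\mp\varepsilon u^\circ)\pm2\varepsilon u^\top\zeta-\varepsilon^2u^{\circ\top}Ru^\circ.$$
The state differs by power $O(\varepsilon^2)$ from the uncontrolled process driven by the same noise. Hence the time average of $u^{\circ\top}Ru^\circ$ is asymptotically within $C_\sigma\varepsilon^2$ of its mean under $\mathbb P_0$, and $\|u_1^\circ\|\ge|f_{s_0,1}|-C_\sigma\varepsilon^2$.

The controller $u=\pm\varepsilon u^\circ$ uses local measurements and is stabilizing for small $\varepsilon$. It has $\|u\|\le C\varepsilon$, so (9) and (10) apply to it as well. Comparing the two costs gives, a.s.,
$$\tfrac12\|u_1\mp\varepsilon u_1^\circ\|^2\le J-J^*+C\alpha^\sigma\varepsilon^2+C_\sigma\varepsilon^4.$$
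The signals $u_1$ and $u_1^\circ$ are the same for both plants of a pair, and
$$2\varepsilon\|u_1^\circ\|\le\|u_1-\varepsilon u_1^\circ\|+\|u_1+\varepsilon u_1^\circ\|.$$
Choose $\sigma$ large and then $\varepsilon$ small. One plant of every pair then has $J-J^*\ge c\varepsilon^2$, with $c>0$ independent of the pair and the strategy. Since $J^*$ is bounded on the two balls, this proves (i). ∎
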